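# What an Energy Error Costs: Sharp Rates for Sampling from Learned Noised Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Noised Energy Matching (NEM) and its bootstrapped variant train a Boltzmann sampler by least-squares regression on noised energies. Guarantees for diffusion samplers, however, are stated in terms of scores. We determine how much score accuracy an energy regression buys. Suppose that the integrated mean squared energy error is $\lambda$, the dimension is $d$, and the target carries $J\le d$ nats of information at the lowest noise level. Then the best worst-case squared score error, and the best sampling error in KL divergence, are

$$\Theta\big(\min\{d\lambda,\ \sqrt{J\lambda}\}\big),$$

with no logarithmic factors and no smoothness assumption. Two estimators attain this rate with polynomially many forward passes and no differentiation. The lower bound holds even if the whole network is known. For $d\lambda\gg\log^2d$, it also survives $\exp(c\sqrt{d\lambda})$ evaluations of the exact energy. Finally, we find the optimal total variation error under a $q$-th power loss: the energy must be accurate to order $d^{-1/q}$.

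## 1 Introduction

Many problems in molecular simulation require samples from a density $e^{-\mathcal E}$ of which only the energy is known. Diffusion-based neural samplers learn a description of this density at every noise level and then remove the noise step by step. iDEM (Akhound-Sadegh et al., 2024) learns the noised scores. NEM and BNEM (OuYang et al., 2024) learn the noised energies and differentiate the network when sampling.

OuYang et al. argue that energy regression is the easier problem, because its targets are less noisy. They also observe that the two methods are hard to compare, since one error is measured before differentiation and the other after it. Their analysis bridges the gap by assuming that the energy error has a small Lipschitz constant. The loss does not provide this. Rounding the true energy to a fine grid of values gives an arbitrarily small error and a gradient that vanishes almost everywhere.

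That example rules out only one way of using the network. We therefore ask what the *best possible* sampler can obtain from a small energy loss. The answer differs from the one for scores, where a squared error $S$ costs at most $S/2$ in KL divergence in every dimension. We construct two nearly disjoint targets that share one smooth energy network with loss $O(1/d)$, and we show that this order is the smallest possible.

We make three contributions.

- We give two derivative-free score estimators whose guarantees require only a mean squared energy error under the true noised distributions.
- We prove that the better of the two is optimal up to a constant, both for estimating scores and for sampling.
- We examine two remedies. A higher-power loss weakens the dependence on dimension by an amount that we determine exactly. Corrections based on the exact energy do not remove it.

## 2 Preliminary

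Let $\mu$ be a probability measure on $\mathbb R^d$, and let $X_t=X_0+W_t$, where $X_0\sim\mu$ and $W$ is an independent Brownian motion. Write $\phi_t$ for the density of $\mathcal N(0,tI)$. The noised density, energy and score are

$$p_t=\mu*\phi_t,\qquad \mathcal E_t=-\log p_t,\qquad s_t=-\nabla\mathcal E_t .$$

We choose units so that the sampler stops at noise variance $1$. Its goal is therefore $p_1$. Normalizing the energies is harmless, since our estimators use only energy differences.

**Errors.** An energy network is any measurable real function $E(x,t)$. Put $e_t=E(\cdot,t)-\mathcal E_t$ and $\epsilon_t^2=\mathbb E\,e_t(X_t)^2$. For a network $E$ and a possibly randomized score estimate $\hat s$, define

$$\mathcal L_q(E)=\int_{1/2}^{2T}\mathbb E|e_t(X_t)|^q\,\frac{dt}t,\qquad 
\mathcal S(\hat s)=\int_1^T\mathbb E|\hat s_t(X_t)-s_t(X_t)|^2\,dt .$$

The weight $dt/t$ corresponds to a geometric noise schedule. Up to normalization, $\mathcal L_2$ is the NEM loss with exact targets and an exact replay buffer.

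**Admissible pairs.** Throughout, $d$ is larger than a constant and

$$e^{-d}\le\lambda\le1,\qquad d^2/\lambda\le T\le e^{2d}.$$

A pair $(\mu,E)$ is *$q$-admissible* if $\mathcal L_q(E)\le\lambda$ and $\mathbb E|X_0|^2\le\lambda T$. The second condition ensures that $p_T$ is close to the Gaussian prior. For $J\ge1$, let $\mathcal A(J)$ be the set of $2$-admissible pairs whose mutual information satisfies $\mathcal I(X_0;X_1)\le J$. This information is at most $\frac d2\log(1+\mathbb E|X_0|^2/d)$, and it is at most $\log k$ if $\mu$ consists of $k$ atoms.

**Standard identities.** Let $M(t)=\mathbb E|X_0-\mathbb E[X_0|X_t]|^2$ and $I(t)=\mathbb E|s_t(X_t)|^2$. Tweedie's formula states that

$$\mathbb E[X_r|X_t]=X_t+(t-r)s_t(X_t),\qquad 0\le r<t.$$

In particular, $\sqrt t\,s_t(X_t)$ is a conditional expectation of a standard Gaussian vector, so $I(t)\le d/t$. The function $I$ is nonincreasing. De Bruijn's identity and the I-MMSE formula (Guo et al., 2005) give

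$$\mathbb E\log\frac{p_r(X_r)}{p_t(X_t)}=\frac12\int_r^tI(u)\,du,\qquad 
\mathcal I(X_0;X_1)=\frac12\int_1^\infty\frac{M(t)}{t^2}\,dt. \tag{1}$$

Below, $\xi,\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors. Constants $c,C$ are absolute, except that they and the lower bound on $d$ may depend on $q$ where $q$ appears.

## 3 Methods

We first extract scores from the values of a network. We then show that the resulting rate is optimal and consider ways to improve it. Both estimators use $N=\lceil d^5/\lambda^2\rceil$ Monte Carlo samples.

### 3.1 Derivative-free diffusion-based sampler

**Estimating from a higher noise level.** A Gaussian perturbation of $X_t$ is a typical point at a higher noise level, where the loss controls the network. We take finite differences at that level. Let $\gamma=\sqrt{\lambda/J}$, $h=\gamma t$ and $u=t+h$, and set

$$D(\xi)=\frac{E(x+\sqrt h\xi,u)-E(x-\sqrt h\xi,u)}2,\qquad
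\hat s^{\uparrow}_t(x)=-\frac{u}{t\sqrt h}\cdot\frac1N\sum_{i=1}^N\xi_iD(\xi_i)\mathbf 1\{|\xi_i|^4\le dN\}.$$

**Proposition 1.** *Every pair in $\mathcal A(J)$ satisfies $\mathcal S(\hat s^\uparrow)\le C\sqrt{J\lambda}$.*

The network error contributes $O(\lambda/\gamma)$, and the change of noise level contributes $O(\gamma J)$. The proof is in Appendix A.

**Estimating from a lower noise level.** For very accurate networks, the bias from changing the level is wasteful. The memory-efficient variant of NEM estimates the score from a density ratio. Applied across one short bootstrap step, such a formula is unbiased for exact energies, but it exponentiates the network's outliers. We control these by a convex projection.

Let $\tau=t/(200d)$ and $r=t-\tau$. Define $\hat s^\downarrow_t(x)$ as follows.

1. Compute $\hat f_i=\min\{2d,\ \log(1+e^{E(x,t)-E(x+\sqrt\tau\xi_i,\,r)})\}$ for $i\le N$.
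2. Let $g$ be the Euclidean projection of $\hat f$ onto the convex set $\mathcal C=\{g\in\mathbb R^N:\frac1N\sum_ie^{4g_i}\le4^4\}$.
3. Project $\frac1N\sum_i\xi_ie^{g_i}$ onto the centered ball of radius $2$, and divide by $\sqrt\tau$.

**Proposition 2.** *Every $2$-admissible pair satisfies $\mathcal S(\hat s^\downarrow)\le Cd\lambda$.*

The proof is in Appendix B. Either estimate can be used in the Euler scheme for the reverse diffusion. Write

$$\mathcal R=\min\{d\lambda,\sqrt{J\lambda}\}.$$

**Corollary 3.** *There is a sampler that evaluates $E$ at $\mathrm{poly}(d,1/\lambda)$ points and whose output law $Q$ satisfies $\mathrm{KL}(p_1\|Q)\le C\mathcal R$ on $\mathcal A(J)$.*

The proof is in Appendix C.

### 3.2 Energy error vs. score error

These bounds raise two questions.

- **(Q1)** *Could a better use of the network avoid the factors $d$ and $\sqrt J$?*
- **(Q2)** *If not, would a different loss or access to the exact energy avoid them?*

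Our main result answers Q1. The infima below range over all rules that see the entire function $E$, with unlimited computation.

**Theorem 4.** *For $1\le J\le d$, both*

$$\inf_{\hat s}\sup_{\mathcal A(J)}\mathcal S(\hat s)\qquad\text{and}\qquad\inf_Q\sup_{\mathcal A(J)}\mathrm{KL}(p_1\|Q)$$

*lie between $c\mathcal R$ and $C\mathcal R$. The lower bounds hold with networks that are smooth in $x$.*

The proof is in Appendix E. To interpret the result, take $J=d$ and an energy error $\varepsilon=\sqrt\lambda$. The optimal squared score error is of order $d\varepsilon^2$ for $\varepsilon\le d^{-1/2}$, and of order $\sqrt d\,\varepsilon$ above that threshold. An energy error equal to a small fixed fraction of $k_BT$ therefore guarantees less and less as the system grows.

This bears on the variance argument for NEM. The ratio of score variance to energy variance stated by OuYang et al. grows like $|\nabla\mathcal E_t|^2$, whose mean is of order $d/t$ at high noise. Suppose, as a heuristic, that learning errors are proportional to target variances. Score regression would then reach $\mathcal S\approx d\lambda$ where energy regression reaches $\lambda$. In the accurate regime, Theorem 4 shows that converting energies to scores loses this entire factor in the worst case.

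### 3.3 Improvement with higher-power losses and exact energies

We now turn to Q2. The next result gives the optimal total variation error for every power $q\ge2$.

**Proposition 5.** *Fix $q\ge2$. Over all $q$-admissible pairs,*

$$\inf_Q\sup\ \mathrm{TV}(p_1,Q)=\Theta\big(\min\{1,\ \lambda^{1/q}+d\lambda\}\big).$$

With $\varepsilon=\lambda^{1/q}$, the rate is $\varepsilon+d\varepsilon^q$. Accurate sampling can thus be guaranteed exactly when $\varepsilon\ll d^{-1/q}$. The proof in Appendix F shows why: the dimension multiplies only the probability of an energy error of at least $1/2$, and higher powers make such errors rarer.

A Boltzmann sampler can also evaluate the clean energy $\mathcal E$, for instance in a Metropolis–Hastings or importance-sampling correction. Polynomially many such evaluations do not repair the loss.

**Proposition 6.** *Suppose that $d\lambda\ge C\log^2d$. There are a network $E$ and a finite family of densities $\mu=e^{-\mathcal E}$, with $\mathcal E$ smooth and $(\mu,E)\in\mathcal A(2d)$, with the following property. Consider any algorithm that knows $E$ and evaluates $\mathcal E$ and all its derivatives at no more than $e^{c\sqrt{d\lambda}}$ points. On some member of the family, its output law $Q$ satisfies*

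$$\mathrm{TV}(p_1,Q)\ge1-e^{-c\sqrt{d\lambda}},\qquad \mathrm{KL}(p_1\|Q)\ge c\sqrt{d\lambda}.$$

The proof is in Appendix G. Given exact noised energies, the same $p_1$ could be sampled with polynomially many evaluations, by Corollary 3.

## 4 Related works

**Sampling from learned scores.** Mean squared score accuracy suffices for diffusion sampling (Chen et al., 2023; Benton et al., 2024). Recent work gives high-accuracy samplers (Chen et al., 2026), nearly optimal query counts (Wang and Zhang, 2026), and limits on how well a learned score identifies the target (Giapitzakis et al., 2026). These results take score accuracy as an assumption. Our discretization argument is a standard one from this literature.

**Sampling from learned energies.** Huang et al. (2024) and Wainwright (2025) use log-density estimates with bounded error, together with Lipschitz scores. Golowich et al. (2026) analyze sequential Monte Carlo under $\chi^2$ or coverage conditions on the normalized learned distributions. A mean squared energy loss implies none of these conditions, because it does not control the mass of $e^{-E}$ away from the data.

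**From densities to scores.** Jiang and Zhang (2009) and Saha and Guntuboyina (2020) bound the difference between regularized scores of two Gaussian mixtures by their Hellinger distance. Here the network need not define a density at all. The estimator $\hat s^\uparrow$ builds on Gaussian smoothing (Nesterov and Spokoiny, 2017). Wang and Zhang (2026) also adjust the noise level to keep a perturbed query typical.

**Lower bounds from random codes.** Xun and Price (2026) hide a random codebook from a sampler with few score queries. Wang and Zhang (2026) mix codebooks of all dyadic sizes, and we use their mixture and its dyadic summation. Our construction takes two independent mixtures and gives them a common energy network. Nothing is hidden, so the bound holds with unlimited queries. Products of these pairs produce the square-root regime.

## 5 Worst-case targets

The lower bounds rest on the following pair of targets, whose noised densities we denote by $\nu^0_t$ and $\nu^1_t$.

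**Lemma 7.** *There is an absolute constant $R$ such that the following holds for all $m\ge1$, $\alpha\in(0,1]$ and $q\ge2$. Put $\pi=\mathcal N(0,R^2I_m)$. There are probability measures $\nu^0,\nu^1\ge0.01\alpha\pi$ on $\mathbb R^m$, compact sets $A_0,A_1$ at distance at least $10$, and a smooth network $E^*$ such that, for $z\in\{0,1\}$:*

1. $\int|x|^2d\nu^z\le C\alpha m$.
2. *For $0<t\le2$, $\ \nu^z_t(A_z)\ge0.98\alpha$ and $\nu^{1-z}_t(A_z)\le e^{-10m}$.*
3. $\displaystyle\int_{1/2}^\infty\!\!\int\nu_t^z\,|E^*(\cdot,t)+\log\nu^z_t|^q\,dx\,\frac{dt}t\le\frac{C\alpha}m$.

Each target contains many narrow modes, whose weights range over $m$ dyadic scales. At a given noise level, the light modes have merged into a background common to both targets. The heavy modes stand out, in places that the other target almost never visits. One network can be correct for both targets in both kinds of region. It is in conflict only where a mode is just emerging from the background, and this involves $O(1)$ of the $m$ scales. The proof is in Appendix D.

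For either target, the resulting network contains spurious modes, and some such excess mass is necessary. Indeed, if $\int e^{-E(x,t)}dx\le1$, then the KL divergence from $p_t$ to the normalization of $e^{-E(\cdot,t)}$ is at most $\mathbb Ee_t(X_t)\le\epsilon_t$. By Jensen's inequality, the exact mean of the NEM target satisfies this condition. Our lower bounds therefore concern the learning error of the network, rather than its Monte Carlo bias.

## 6 Conclusion

An energy loss $\lambda$ is worth a squared score error of order $\min\{d\lambda,\sqrt{J\lambda}\}$, and forward passes suffice to collect it. The cost comes from spurious modes that separate from the data too quickly for a squared loss to penalize them.

**Limitations and future work.** The results are worst-case, and we report no experiments. The number $N$ is not optimized, and the sampler in Proposition 5 is not efficient. When $J>d$ and $\lambda>1/d$, our bounds can differ by a factor $\sqrt{J/d}$. We also measure the loss under the true noised distributions, as is usual for scores. It remains open how much is gained by additionally controlling it on the sampler's own outputs.

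# Appendix

We repeatedly use $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$ in dimension $d$, and Bessel's inequality $|\mathbb E\,\xi F(\xi)|^2\le\mathbb EF(\xi)^2$.

## A Proof of Proposition 1

Define

$$\tilde s(x)=-\frac u{t\sqrt h}\mathbb E_\xi[\xi D(\xi)],\qquad \bar s(x)=\frac ut\,\mathbb E_\xi\,s_u(x+\sqrt h\xi).$$

We bound $\bar s-s_t$, $\tilde s-\bar s$ and $\hat s^\uparrow_t-\tilde s$ in turn, each evaluated at $X_t$. Note that $u\le2t$ and $X_t+\sqrt h\xi\sim p_u$.

**Change of level.** Let $m_t=\mathbb E[X_0|X_t]$. Tweedie's formula gives $X_t+ts_t(X_t)=m_t$ and $X_t+t\bar s(X_t)=\mathbb E[m_u|X_t]$. By the Markov property, $X_0-m_t$ is orthogonal to $m_t-m_u$. Hence

$$t^2\,\mathbb E|\bar s-s_t|^2\le\mathbb E|m_u-m_t|^2=M(u)-M(t).$$

The right side is nonnegative, so we may extend the integral to infinity. A change of variables and (1) give

$$\int_1^T\mathbb E|\bar s-s_t|^2dt\le(1+\gamma)\int_{1+\gamma}^\infty\frac{M(t)}{t^2}dt-\int_1^\infty\frac{M(t)}{t^2}dt\le2\gamma J .$$

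**Network error.** Gaussian integration by parts gives

$$\tilde s(x)-\bar s(x)=-\frac u{t\sqrt h}\,\mathbb E_\xi[\xi\,e_u(x+\sqrt h\xi)].$$

By Bessel's inequality, $\mathbb E|\tilde s-\bar s|^2\le4\epsilon_u^2/(\gamma t)$. Its integral over $[1,T]$ is at most $4\lambda/\gamma$.

**Monte Carlo error.** The function $D$ is the odd part of $\xi\mapsto E(x+\sqrt h\xi,u)$, so its second moment is at most the variance of that map. The Gaussian Poincaré inequality, applied to $\mathcal E_u$, yields

$$\mathbb ED^2\le2\epsilon_u^2+2hI(u).$$

For a unit vector $v$, we have $\mathbb E[(v\cdot\xi)^2\mathbf 1\{|\xi|^4>dN\}]\le(d+2)/\sqrt{dN}$. By Cauchy–Schwarz, the truncated average therefore has squared bias at most $3\sqrt{d/N}\,\mathbb E_\xi D^2$. Its variance is at most $\sqrt{d/N}\,\mathbb E_\xi D^2$. Since $\sqrt{d/N}\le\lambda/d^2$ and $\log T\le2d$,

$$\int_1^T\mathbb E|\hat s^\uparrow_t-\tilde s|^2dt\le\frac{C\lambda}{d^2}\Big(\frac\lambda\gamma+d\log T\Big)\le\frac{C\lambda}\gamma .$$

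Altogether, $\mathcal S(\hat s^\uparrow)\le C(\gamma J+\lambda/\gamma)\le C\sqrt{J\lambda}$. ∎

## B Proof of Proposition 2

Fix $t$. Let $X=X_t$ and $Y=X+\sqrt\tau\xi\sim p_{t+\tau}$, and put

$$w=\frac{p_r(Y)}{p_t(X)},\qquad f=\log(1+w).$$

Since $p_t=p_r*\phi_\tau$,

$$\mathbb E_\xi w=1,\qquad \mathbb E_\xi[\xi e^f]=\mathbb E_\xi[\xi w]=\sqrt\tau\,s_t(X). \tag{2}$$

**Step 1: moments of the true ratio.** Let $V=X-X_0$. By Bayes' rule, $w$ is the conditional expectation of $\phi_r(V+\sqrt\tau\xi)/\phi_t(V)$ given $X$ and $\xi$. Because $r<t$, this quotient is at most $(t/r)^{d/2}e^{-\sqrt\tau V\cdot\xi/r}$. Jensen's inequality gives

$$\mathbb E_\xi w^8\le(t/r)^{4d}\,\mathbb E\big[e^{32\tau|V|^2/r^2}\,\big|\,X\big]\le2\,\mathbb E\big[e^{|V|^2/(4dt)}\,\big|\,X\big].$$

A second application gives $\mathbb E(\mathbb E_\xi w^8)^d\le(2\sqrt2)^d$. Call $X$ *good* if $\mathbb E_\xi w^8\le2^8$. By Markov's inequality, $X$ is good except with probability at most $e^{-4d}$. For good $X$, we have $\mathbb E_\xi e^{8f}\le3^8$, and $\sqrt\tau|s_t(X)|\le2$ by (2).

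**Step 2: error at the queried points.** The map $(a,b)\mapsto a^{d+1}b^{-d}$ is jointly convex. Thus

$$\mathbb E\Big(\frac{p_{t+\tau}(Y)}{p_r(Y)}\Big)^d\le\int\phi_{t+\tau}^{d+1}\phi_r^{-d}\le\mathbb Ee^{d\tau|\xi|^2/r}\le2^{d/2}.$$

It follows that $p_{t+\tau}(Y)\le100\,p_r(Y)$ except with probability at most $e^{-4d}$.

Let $\hat f$ be the clipped network value corresponding to $\xi$. Since $a\mapsto\log(1+e^a)$ is $1$-Lipschitz,

$$|\hat f-f|\le\min\{2d,\ |e_t(X)|+|e_r(Y)|\}+(f-2d)_+ .$$

Also, $\mathbb E(f-2d)_+^2\le2\,\mathbb Ee^{f-2d}=4e^{-2d}$. Changing measure from $p_{t+\tau}$ to $p_r$ outside the exceptional event gives

$$\mathbb E(\hat f-f)^2\le C(\epsilon_t^2+\epsilon_r^2+e^{-2d}). \tag{3}$$

**Step 3: projection.** Now regard $f$ and $\hat f$ as vectors indexed by $\xi_1,\dots,\xi_N$, with norm $\|a\|^2=\frac1N\sum_ia_i^2$. Let $\Omega$ be the event that $X$ is good, $f\in\mathcal C$, and $\frac1N\sum_i(v\cdot\xi_i)^4\le4$ for all unit vectors $v$. Chebyshev's inequality, applied to $e^{4f}$ and to the tensor $\xi^{\otimes4}$, gives

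$$\mathbb P(X\text{ good},\ \Omega^c)\le Cd^4/N.$$

On $\Omega$, use $|e^a-e^b|\le|a-b|(e^a+e^b)/2$ and Hölder's inequality with exponents $4,4,2$. Since $f,g\in\mathcal C$ and projection onto a convex set is nonexpansive,

$$\Big|\frac1N\sum_i\xi_i(e^{g_i}-e^{f_i})\Big|\le6\|g-f\|\le6\|\hat f-f\| .$$

For good $X$, the average $\frac1N\sum_i\xi_ie^{f_i}$ has mean $\sqrt\tau s_t(X)$ and variance at most $Cd/N$. That mean lies in the ball of radius $2$, so the final projection does not increase the error.

Off $\Omega$, we use $\tau|\hat s^\downarrow_t-s_t|^2\le8+2\tau|s_t|^2$. This is at most $16$ for good $X$. The remaining $X$ contribute at most $Ce^{-2d}$ in expectation, by Cauchy–Schwarz and $\mathbb E|s_t|^4\le3d^2/t^2$. Together with (3),

$$\mathbb E|\hat s^\downarrow_t-s_t|^2\le\frac{Cd}t\Big(\epsilon_t^2+\epsilon_r^2+e^{-2d}+\frac{d^4}N\Big).$$

Integrate over $[1,T]$, using $\log T\le2d$, $\ 2de^{-2d}\le\lambda$ and $d^5/N\le\lambda$. ∎

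## C Proof of Corollary 3

We show that any score estimate $\hat s$ yields a sampler with $O(d^3/\lambda)$ steps and

$$\mathrm{KL}(p_1\|Q)\le2\lambda+\tfrac12\mathcal S(\hat s). \tag{4}$$

The corollary then follows from Propositions 1 and 2, since $\lambda\le\mathcal R$.

Let $\eta=\lambda/(3d^2)$, and let $U$ be uniform on $(0,1)$. Put $t_0=1$, $\ t_k=e^{(k-1+U)\eta}$ and $h_k=t_k-t_{k-1}$. Let $n$ be the last index with $t_n\le T$. Start from $x_n\sim\phi_{t_n}$ and draw

$$x_{k-1}\sim\mathcal N\big(x_k+h_k\hat s_{t_k}(x_k),\,h_kI\big).$$

Condition on $U$ and on the randomness of $\hat s$. The initial KL divergence is at most $\mathbb E|X_0|^2/(2t_n)\le\lambda$. The true reverse kernel is $p_{t_{k-1}}(y)\phi_{h_k}(x-y)/p_{t_k}(x)$. By (1) and Tweedie's formula, its expected KL divergence from our kernel equals

$$\frac12\int_{t_{k-1}}^{t_k}\big(I(t)-I(t_k)\big)dt+\frac{h_k}2\,\mathbb E|\hat s_{t_k}-s_{t_k}|^2 .$$

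Since $h_k\le2\eta t_{k-1}$, summation by parts bounds the sum of the first terms by

$$\eta\sum_kt_{k-1}\big(I(t_{k-1})-I(t_k)\big)\le\eta\Big(I(1)+\int_1^TI\Big)\le\eta d(1+\log T)\le\lambda .$$

Since $h_k\le\eta t_k$, the sum of the second terms has mean at most $\mathcal S(\hat s)/2$. The chain rule, data processing and convexity of KL give (4). ∎

## D Proof of Lemma 7

**Construction.** For each $k=m+1,\dots,2m$, draw $2^k$ independent centers from $\pi$ and give each the weight $2^{-k}/m$. Denote all these centers and weights by $v_i$ and $w_i$. Then $\sum w_i=1$ and $\sum w_i^2\le2^{-m}$. Set

$$\kappa=(1-\alpha)\delta_0+0.01\alpha\pi,\qquad \nu^0=\kappa+0.99\alpha\sum_iw_i\delta_{v_i}.$$

Let $\nu^1$ be an independent copy of $\nu^0$. Let $A_z$ be the union of the closed balls of radius $20\sqrt m$ around the centers of $\nu^z$. Define

$$E^*(\cdot,t)=-\log\frac{(\nu_t^0)^2+(\nu_t^1)^2}{\nu_t^0+\nu_t^1}.$$

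We show that each of the three properties holds with probability at least $0.9$.

**Properties 1 and 2.** Each second moment has expectation $\alpha R^2m$, so property 1 follows from Markov's inequality.

An isotropic Gaussian with variance at least $R^2$ gives any ball of radius $50\sqrt m$ mass at most $(50\sqrt e/R)^m$. Choose $R$ so that this is at most $e^{-20m}$. There are fewer than $2^{2m+2}$ centers in total. With probability at least $0.9$, the centers and the origin are therefore pairwise more than $50\sqrt m$ apart. On this event, $A_0$ and $A_1$ are at distance at least $10$. Property 2 follows from $\pi_t(A_z)\le e^{-10m}$ and $\mathbb P(\sqrt2|\xi|>20\sqrt m)\le e^{-10m}$.

**Reduction of property 3.** For $a,b>0$, put $H=(a^2+b^2)/(a+b)$. If $a\le b$, then $a\le H\le b$. If $a\ge b$, then

$$0\le\log\frac aH\le\frac{b(a-b)}{a^2}\le\frac ba\log\frac ab.$$

In both cases, $a|\log(a/H)|^q\le\min(a,b)|\log(a/b)|^q$. By symmetry and Markov's inequality, it suffices to prove that

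$$\int_{1/2}^\infty G(t)\frac{dt}t\le\frac{C\alpha}m,\qquad\text{where}\quad G(t)=\mathbb E\int\nu^0_t\log_+^q\frac{\nu_t^1}{\nu_t^0}\,dx. \tag{5}$$

**A bound at every noise level.** Fix $x$ and $t$. Write $\nu_t^0=\kappa_t(1+S)$, where

$$S=\sum_ia_i,\qquad a_i=\frac{0.99\alpha w_i\phi_t(x-v_i)}{\kappa_t(x)},\qquad \beta:=\mathbb ES=\frac{0.99\alpha\pi_t(x)}{\kappa_t(x)}\le99 .$$

The $2^k$ terms at scale $k$ are distributed as $2^{-k}\rho/m$, for a single positive random variable $\rho$ of mean $\beta$. Hence every function $\omega\ge0$ satisfies

$$\sum_i\mathbb E[a_i\omega(a_i)]=\frac1m\mathbb E\Big[\rho\sum_{k=m+1}^{2m}\omega(2^{-k}\rho/m)\Big]\le\frac\beta m\sup_{y>0}\sum_{k\in\mathbb Z}\omega(2^{-k}y).$$

Split $S=S'+S''$, with $S'=\sum_i\min(a_i,1)$. The choices $\omega(a)=\min(a,1/a)$ and $\omega(a)=a^{-1/2}\mathbf 1\{a>1\}$ give, respectively,

$$\operatorname{Var}S'\le4\beta/m,\qquad \mathbb E\sqrt{S''}\le4\beta/m .$$

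Use tildes for the corresponding variables of $\nu^1$. Then

$$\log_+\frac{1+\tilde S}{1+S}\le\log\Big(1+\frac{(\tilde S'-S')_+}{1+S}\Big)+\log\Big(1+\frac{\tilde S''}{1+S}\Big).$$

For $q\ge2$ and $y\ge0$, we have $\log^q(1+y)\le C\min(y^2,\sqrt y)$. Apply the first bound to the first term and the second bound to the second. By independence,

$$\mathbb E\Big[(1+S)\log_+^q\frac{1+\tilde S}{1+S}\Big]\le C\,\mathbb E(\tilde S'-S')^2+C\,\mathbb E\sqrt{1+S}\ \mathbb E\sqrt{\tilde S''}\le\frac{C\beta}m .$$

Multiplying by $\kappa_t(x)$ and integrating gives $G(t)\le C\alpha/m$ for every $t$.

**High noise.** Let $t\ge3R^2$. We use $a\log_+^q(b/a)\le C(a-b)^2/a$, the bound $\nu^0_t\ge0.01\alpha\pi_t$, and the Gaussian integral

$$\mathbb E_{v\sim\pi}\int\frac{\phi_t(x-v)^2}{\pi_t(x)}dx=(1+R^2/t)^m.$$

These give

$$G(t)\le C\alpha\sum_iw_i^2\big[(1+R^2/t)^m-1\big]\le C\alpha\,m(2/3)^mR^2/t .$$

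Using this bound on $[3R^2,\infty)$ and the previous one on $[1/2,3R^2]$ proves (5). ∎

## E Proof of Theorem 4

The upper bounds are Propositions 1 and 2 and Corollary 3. We prove the lower bounds.

**Products.** Suppose that $2Bm\le d$, and apply Lemma 7 with $q=2$. For $z\in\{0,1\}^B$, define

$$\mu^z=\bigotimes_{j=1}^B\big(\nu^{z_j}\otimes\nu^{1-z_j}\big)\otimes\delta_0,$$

where $\delta_0$ fills the unused coordinates. Write $p^z_t$ for its noised density.

Sum $E^*$ over the $2B$ blocks, and add the exact energy $-\log\phi_t$ on the unused coordinates. Under $p_t^z$, the error of this network is a sum of independent block errors. Every $z$ has exactly $B$ blocks of each type, so the mean error depends on $t$ but not on $z$. Subtract this mean and call the result $E$. The variances add, so for every $z$,

$$\int_{1/2}^\infty\epsilon_t^2\,\frac{dt}t\le\frac{CB\alpha}m,\qquad \mathbb E|X_0|^2\le CB\alpha m. \tag{6}$$

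**Parameters.** Let $c_0$ be a small constant and $m_0$ a large constant chosen afterwards. Put

$$m=\Big\lfloor\tfrac14\min\{d,\sqrt{J/\lambda}\}\Big\rfloor,$$

so that $\mathcal R\le4(m+1)\lambda$. Suppose first that $m\ge m_0$, and set

$$B=\lceil c_0\lambda m\rceil,\qquad \alpha=c_0\lambda m/B .$$

Then $2Bm\le2m+2c_0\lambda m^2\le d/2+J/8\le d$. For small $c_0$, (6) gives $\mathcal L_2\le\lambda$ and $\mathbb E|X_0|^2\le J\le\lambda T$. Since $\mathcal I(X_0;X_1)\le\frac12\mathbb E|X_0|^2$, every pair $(\mu^z,E)$ lies in $\mathcal A(J)$.

By the definition of $m$, either $d<4m+4$ or $\lambda>(4m+4)^{-2}$. In both cases, $\lambda\ge e^{-4m-4}$. For large $m_0$, it follows that $\alpha\ge\min\{1/2,c_0\lambda m\}\ge e^{-5m}$.

**Sampling error.** Let $z$ be uniform. The network does not depend on $z$, so neither does the output law $Q$. Hence

$$\max_z\mathrm{KL}(p^z_1\|Q)\ge\mathbb E_z\mathrm{KL}(p^z_1\|Q)\ge\mathcal I(z;X_1).$$

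The $B$ pairs of blocks are independent. Keep only the first block of each pair, and put $\bar\nu=(\nu^0_1+\nu^1_1)/2$. Since KL divergence dominates squared Hellinger distance, property 2 gives

$$\mathcal I(z;X_1)\ge\frac B2\mathrm{KL}(\nu^0_1\|\bar\nu)\ge\frac B2\Big(\sqrt{\nu^0_1(A_0)}-\sqrt{\bar\nu(A_0)}\Big)^2\ge c_1B\alpha=c_1c_0\lambda m ,$$

where $c_1>0$ is absolute. This is at least $c\mathcal R$.

**Score error.** By (4), every score rule has $\mathcal S\ge2(c_1c_0m-2)\lambda$ for some $z$. This is at least $c\mathcal R$ when $m_0$ is large.

**The case $m<m_0$.** Here $\mathcal R\le C\lambda$. Take the two point masses at $\pm av$, where $v$ is a unit vector and $a\le1$, with the common network $-\log\phi_t$. Its error is distributed as $a(v\cdot\xi)/\sqrt t+a^2/(2t)$. Therefore

$$\mathcal L_q\le Ca^q. \tag{7}$$

Choose $a=c\sqrt\lambda$. The two laws $p_1$ are at total variation distance at least $ca$, so Pinsker's inequality gives a KL error of at least $c\lambda$ for one of them. For $t\in[1,2]$, their scores differ everywhere by $2a/t$, and their densities overlap in mass at least $c$. Thus $\mathcal S\ge c\lambda$ for one of them. ∎

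## F Proof of Proposition 5

**Lower bound.** The point masses in (7), with $a=c\lambda^{1/q}$, force an error of at least $c\lambda^{1/q}$. Next, apply Lemma 7 with $m=d$ and $\alpha=\min\{1,cd\lambda\}$. Both targets are $q$-admissible with the same network, and $\mathrm{TV}(\nu_1^0,\nu_1^1)\ge\alpha/2$. One of them therefore has error at least $\alpha/4$.

**Upper bound.** The sampler chooses any target that is $q$-admissible with $E$ and samples its law at level $1$. It suffices to bound the distance between two such targets.

Denote their noised densities by $p_t,\tilde p_t$, and use tildes for the other quantities of the second target. Then $\ell_t:=\log(p_t/\tilde p_t)=e_t-\tilde e_t$. Put

$$b_t=\int p_t|e_t|^q+\int\tilde p_t|\tilde e_t|^q,\qquad\text{so that}\quad\int_{1/2}^{2T}b_t\frac{dt}t\le2\lambda .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Let $k(y)=(1+y)\chi(\log y)$, and define

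$$F(t)=\int\tilde p_t\,k(p_t/\tilde p_t)=\int(p_t+\tilde p_t)\chi(\ell_t).$$

Both densities solve the heat equation, so integration by parts gives

$$F'(t)=-\frac12\int\tilde p_t\,k''(e^{\ell_t})\,e^{2\ell_t}\,|s_t-\tilde s_t|^2 .$$

This is justified because $(a,b)\mapsto bk(a/b)$ has bounded first derivatives, and Gaussian convolutions have integrable derivatives and finite Fisher information.

The integrand is supported on $\Gamma_t=\{1\le|\ell_t|\le2\}$. On this set, the two densities are comparable and at least one of $|e_t|,|\tilde e_t|$ is at least $1/2$. Hence $p_t(\Gamma_t)+\tilde p_t(\Gamma_t)\le Cb_t$. By Jensen's inequality,

$$\int p_t\,(t|s_t|^2-12d)_+\le\mathbb E(|\xi|^2-12d)_+\le4e^{-2d},$$

and the same holds for the second target. Therefore

$$|F'(t)|\le C\int_{\Gamma_t}\big(p_t|s_t|^2+\tilde p_t|\tilde s_t|^2\big)\le\frac Ct\big(d\,b_t+e^{-2d}\big).$$

At level $T$, both laws have KL divergence at most $\lambda/2$ from $\phi_T$. Thus

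$$F(T)\le C\int\big(\sqrt{p_T}-\sqrt{\tilde p_T}\big)^2\le C\lambda.$$

Integrating the bound on $F'$ gives $F(t)\le Cd\lambda$ for all $t\in[1/2,T]$.

Finally, choose $t\in[1/2,1]$ with $b_t\le3\lambda$. Splitting according to whether $|\ell_t|\ge2$ gives

$$\int|p_t-\tilde p_t|\le F(t)+C\int\min(p_t,\tilde p_t)|\ell_t|\le Cd\lambda+C\lambda^{1/q}.$$

Adding noise up to level $1$ does not increase this distance. ∎

## G Proof of Proposition 6

Use the products of Appendix E with

$$\alpha=1,\qquad m=\big\lfloor\tfrac14\sqrt{d/\lambda}\big\rfloor,\qquad B=\lfloor c_0\lambda m\rfloor.$$

Then $2Bm\le d$ and $B=\Theta(\sqrt{d\lambda})$. We modify these targets so that their clean energies reveal $z$ only on a set that is hard to find.

**The revealing set.** Let $K_z$ be the set of points whose $j$-th pair of blocks lies in $A_{z_j}\times A_{1-z_j}$ for at least $3B/4$ indices $j$. Let $K_z^+$ be its closed $1$-neighborhood. For $t\le2$, each pair satisfies its condition with probability at least $0.96$ under $p_t^z$. On the other hand, each pair of blocks of a fixed point $x$ is within distance $1$ of at most one of $A_0\times A_1$ and $A_1\times A_0$. Hoeffding's inequality gives

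$$p_t^z(K_z^c)\le e^{-B/12}\quad(t\le2),\qquad \mathbb P_z(x\in K_z^+)\le e^{-B/8}, \tag{8}$$

where $z$ is uniform in the second bound.

**The targets.** Choose a smooth $\psi_0$ with $\mathbf 1_{K_0}\le\psi_0\le\mathbf 1_{K_0^+}$. Obtain $\psi_z$ from it by swapping the two blocks of every pair with $z_j=1$. Put

$$\varphi=(0.01\pi_1)^{\otimes2B}\otimes\phi_1,\qquad f^z=\psi_z\,p_1^z+(1-\psi_z)\varphi .$$

Then $0<\varphi\le f^z\le p_1^z$. By symmetry, $Z=\int f^z$ does not depend on $z$, and $Z\ge1-e^{-B/12}\ge1/2$. Our targets are the densities $f^z/Z$, with the common network $E(x,t+1)+\log Z$.

**Admissibility.** Let $f_t^z=f^z*\phi_t\le p^z_{t+1}$. The new error at level $t$ is $e_{t+1}-\log(p^z_{t+1}/f^z_t)$. Since $\log^2y\le y-1$ for $y\ge1$, its mean square is at most

$$\frac2Z\big(\epsilon_{t+1}^2+1-Z\big).$$

By (6), the new loss is at most $CB/m+4e^{-B/12}\log(4T)$. The first term is at most $\lambda/2$ for small $c_0$. So is the second, once the constant in $d\lambda\ge C\log^2d$ is large enough. The second moment is at most $2(d+CBm)\le4d$. Hence each pair lies in $\mathcal A(2d)$.

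**Queries.** Outside $K_z^+$, the clean energy and all its derivatives agree with those of $-\log(\varphi/Z)$, which does not depend on $z$. Run the algorithm against this reference function, stopping it after its budget of $n\le e^{B/16}$ queries. Its queries and output are then independent of $z$.

By (8), all these points avoid $K_z^+$ except with probability at most $(n+1)e^{-B/8}$. When they do, the run on the true target with the same randomness is identical. Consequently, for some $z$,

$$Q(K_z)\le2e^{-B/16}.$$

The law to be sampled is $f_1^z/Z\le2p_2^z$. By (8), it gives $K_z$ mass at least $1-2e^{-B/12}$. This proves the total variation bound. Data processing with the indicator of $K_z$ gives a KL divergence of at least $cB$. ∎
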